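\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Solving Randomly Perturbed Optimal Design Relaxations with a Mesh-Independent Number of Interior-Point Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu and Anitescu compute relaxed optimal sensor placements on $n$ mesh points in nearly linear time, provided that the number of interior-point iterations does not grow with $n$. The standard theory allows it to grow like $\sqrt n$. We prove that their premise holds on average for a method that follows the ordinary log-barrier path. Our programs have $n$ weights in $[0,1]$, a budget constraint, and a smooth strongly convex loss of a weighted average of $n$ bounded vectors. The vectors and the linear costs are arbitrary. The budget ratio is random, has bounded density and stays away from $0$ and $1$, and the argument of the loss is shifted by Gaussian noise of size $\sigma$. From a centered start, accuracy $\epsilon$ takes $\mO(\log^2(1/\epsilon))$ iterations in expectation. The constant is at most exponential in $1/\sigma$ and depends on neither $n$ nor the rank. Each iteration consists of one factorization and $\mO(\log^2 n)$ safeguarded corrector steps. A similar bound, proportional to the number of equations and to the coherence of their matrix, holds for box-constrained linear programs with a random right-hand side. The order $\log^2(1/\epsilon)$ is optimal for the expected length of the path, and if either random input is fixed the length can be almost $\sqrt n$.
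\end{abstract}

\noindent\textit{AMS Subject Classification:} 90C51, 62K05, 90C05, 68Q25

\section{Introduction}\label{sec:intro}

Deciding where to put a limited number of sensors is a basic problem of experimental design. When the unknown is a function, the candidate locations come from a mesh, and an algorithm is useful only if it stays affordable as the mesh is refined.

We start from the setting of Yu and Anitescu \cite{YA,YAsur}. An integral operator is discretized into a matrix $F$ with one row $f_i^T$ for each of $n$ candidate locations. With a Gaussian prior and Gaussian noise, the posterior covariance is proportional to $(F^TWF+\alpha I)^{-1}$, where $W=\diag(w)$ holds the sensor weights. For a budget ratio $r\in(0,1)$, the relaxed design problem is
\begin{equation}\label{eq:design}
\begin{array}{rl}
\min_w & \tr h(F^TWF+\alpha I)\\
\text{s.t.} & 0\le w_i\le1,\ \ \sum_{i=1}^n w_i=rn,
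\end{array}
\end{equation}
with $h(t)=1/t$ for A-optimal and $h(t)=-\log t$ for D-optimal design. Sum-up rounding turns its solution into an asymptotically optimal binary design \cite{YAsur}. In \cite{YA}, problem \eqref{eq:design} is solved by sequential quadratic programming (SQP). Chebyshev interpolation reduces each Hessian to rank $\mO(\log n)$, so one interior-point iteration on a subproblem takes nearly linear time. The total of $\mO(n\log^2n)$ stated there rests on the empirical observation that the number of these iterations hardly depends on $n$. The standard guarantee is $\mO(\sqrt n\log(1/\epsilon))$ iterations \cite{Wright}, which would raise the total to about $n^{3/2}$.

In this paper we prove a version of this observation and find where it fails. Write $\av{\xi_i}=\frac1n\sum_{i=1}^n\xi_i$ and consider
\begin{equation}\label{eq:P}
\begin{array}{rl}
\min_w & \Phi(w)=\av{c_iw_i}+\phi\big(\av{w_ip_i}-b\big)\\
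\text{s.t.} & 0\le w_i\le1,\ \ \av{w_iq_i}=r.
\end{array}
\end{equation}
Here $p_i,b\in\R^{m_1}$ and $q_i,r\in\R^{m_2}$, and $\phi$ is a $C^2$ function with $\kappa^{-1}I\preceq\nabla^2\phi\preceq I$. In the \emph{budget case}, $m_2=1$, $q_i=1$ and $|p_i|\le1$. This case contains \eqref{eq:design} and its quadratic models. In the \emph{linear case}, $m_1=0$ and $\kappa=1$, so \eqref{eq:P} is a linear program with bounded variables. We assume no smoothness of the data in $i$, no structure of the mesh and no nondegeneracy of the solution. Only the right-hand side $(b,r)$ is random.

We follow the log-barrier central path with a method in which one iteration factors one Newton matrix and reuses it for $\mO(\kappa\log^2(\kappa n))$ corrector steps. The following counts are for reducing the barrier parameter from $1$ to $\epsilon$, from a centered start.
\begin{itemize}
\item \textbf{Budget case (Theorem \ref{thm:main}).} Let $b\sim N(\bar b,\sigma^2I)$. Let $r$ be independent of $b$, with a density bounded by $K$ and supported in $[\delta,1-\delta]$. The expected number of iterations is
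\[
\mO\Big(\sqrt\kappa\,K\,e^{1/\sigma}\log^2\frac{G}{\delta\epsilon}\Big),
\]
where $G\ge1$ measures the root mean square size of the entries of $n\nabla\Phi$. Neither $n$ nor $m_1$ appears. For analytic kernels in $d$ variables, $e^{1/\sigma}$ improves to $\exp(\mO(\log^{d+1}(2+1/\sigma)))$.
\item \textbf{Linear case (Theorem \ref{thm:lp}).} Let there be $m$ equations with coherence $\chi$, and let $|c_i|\le1$. If $r$ is uniform on the slightly shrunk set of feasible right-hand sides, the expected number of iterations is $\mO(\chi m\log^2(2\chi m/\epsilon))$.
\item \textbf{Sharpness (Theorem \ref{thm:lower}).} The order $\log^2(1/\epsilon)$ cannot be improved by methods that move between central points and shrink no weight by more than a fixed factor per step. If either $b$ or $r$ is fixed, such methods can need $n^{1/2-\eta}$ steps for $\epsilon$ of order $1/n$, for any $\eta>0$.
\end{itemize}
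In particular, a subproblem of rank $\mO(\log n)$, perturbed in this way, is solved to inverse polynomial accuracy in $\mO(n\log^5n)$ expected operations. These results concern our method. They do not cover the Mehrotra-type algorithm \cite[Algorithm 16.4]{NW} that is implemented in \cite{YA}.

Several lines of work address the gap between the $\sqrt n$ bound and practice. In the worst case a power of $n$ is needed \cite{ToddYe,DNT}. Average-case and smoothed analyses, in which the whole matrix is random, keep the factor $\sqrt n$ \cite{AJPY,DST}. Sonnevend, Stoer and Zhao \cite{SSZ} bound the iteration count by a curvature integral and obtain smaller powers of $n$ for special classes; see \cite{ADLNV} for a recent geometric measure. Dedieu, Malajovich and Shub \cite{DMS} use integral geometry to bound the average total curvature of the path, which does not by itself bound iterations. Todd \cite{Todd} and Tun\c cel and Todd \cite{TT} study the limit $n\to\infty$, and the latter obtain bounds in terms of smoothness and accuracy for some subclasses. Convergence theory in function space \cite{Weiser,UU} relies on a coercive Hessian, which \eqref{eq:design} lacks. Lee and Sidford \cite{LS} solve every linear program with $m$ equations in $\tilde\mO(\sqrt m\log(1/\epsilon))$ iterations by following a reweighted path. Our linear result is therefore a statement about the ordinary path, and not a faster algorithm. In the budget case our bound is also free of the rank. We know of no earlier polylogarithmic bound for the ordinary path in which the matrix and the costs are arbitrary.

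The proof rests on a cancellation. The speed of the path is governed by the inverse of the Newton matrix $J$, and $\det J$ is the Jacobian of the map from the dual variables to the right-hand side. Averaging over the right-hand side therefore replaces $J^{-1}$ by its adjugate. The adjugate is multi-affine in the derivatives of the weights, and each derivative has integral one because a weight only travels from $1$ to $0$.

We describe the path and its length in \S\ref{sec:path}, and give the algorithm in \S\ref{sec:algo}. The expected length is bounded in \S\ref{sec:analysis}. In \S\ref{sec:design} we return to sensor placement and construct the slow instances, and \S\ref{sec:disc} lists what remains open. Primal recovery and the starting point are treated in the appendices.

\section{The Central Path and Its Length}\label{sec:path}

Put $m=m_1+m_2$, $a_i=(p_i,q_i)\in\R^m$ and $\beta=(b,r)$. Throughout, $n\ge2$, the $q_i$ span $\R^{m_2}$, and $r$ lies in the interior of the zonotope $Z=\{\av{w_iq_i}:w\in[0,1]^n\}$. Then \eqref{eq:P} has a feasible point in $(0,1)^n$. The convex conjugate $\psi$ of $\phi$ is $C^2$, with $\nabla\psi=(\nabla\phi)^{-1}$ and $I\preceq\nabla^2\psi\preceq\kappa I$.

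\subsection{Dual Form of the Central Path}

For $\mu>0$, the central point $w(\mu)$ minimizes $\Phi(w)-\mu\av{\log w_i+\log(1-w_i)}$ subject to $\av{w_iq_i}=r$. Let $\tau$ be the multiplier of this constraint, and set
\[
u=\nabla\phi(\av{w_ip_i}-b),\qquad y=(u,\tau),\qquad s_i=c_i+a_i\cdot y.
\]
The optimality condition is $s_i=\mu/w_i-\mu/(1-w_i)$. Its solution is $w_i=\omega_\mu(s_i)$, where
\[
\rho=\sqrt{s^2+4\mu^2},\qquad \omega_\mu(s)=\frac{2\mu}{2\mu+s+\rho},\qquad D=-\omega_\mu'(s)=\frac{\mu}{\rho(\rho+2\mu)}.
\]
We write $\rho_i,D_i$ for the values at $s_i$. Direct computation gives
\begin{equation}\label{eq:facts}
\int_\R D\,ds=1,\quad \rho D=\omega(1-\omega),\quad \frac{\mu}{2\rho^2}\le D\le\frac\mu{\rho^2},\quad \mu\,\partial_\mu\omega=sD,\quad |s|\min(\omega,1-\omega)\le\mu.
\end{equation}
Thus the dual central point $y(\mu)$ solves
\begin{equation}\label{eq:B}
B_\mu(y):=\av{\omega_\mu(s_i)a_i}-(\nabla\psi(u),0)=\beta .
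\end{equation}
The derivative of $B_\mu$ is $-J$, where
\[
J=\diag(\nabla^2\psi(u),0)+\av{D_ia_ia_i^T}\succ0 .
\]
Hence $B_\mu$ is a diffeomorphism of $\R^m$ onto its image, and the image contains $\R^{m_1}\times\operatorname{int}Z$.

\subsection{Length in the Maximum Norm}

A dot denotes the derivative along the path with respect to $\log\mu$. Differentiating \eqref{eq:B} gives
\begin{equation}\label{eq:tangent}
J\dot y=\av{D_is_ia_i},\qquad \dot s_j=a_j\cdot\dot y .
\end{equation}
We define the speed and the length of the path by
\[
v(\mu)=1+\max_j\frac{|\dot s_j|}{\rho_j},\qquad \mL(\epsilon,\mu_0)=\int_\epsilon^{\mu_0}v(\mu)\,\frac{d\mu}{\mu}.
\]

\begin{claim}\label{cl:speed}
Let $X_i=\max_j|a_j^TJ^{-1}a_i|$. Along the path:
\begin{itemize}
\item[(i)] $v\le3\sqrt n$;
\item[(ii)] the derivatives of $\log\rho_j$ and $\log w_j$ are at most $v$ in absolute value;
\item[(iii)] $v\le1+\frac12\av{X_i/\rho_i}$.
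\end{itemize}
\end{claim}

\begin{proof}
By \eqref{eq:tangent}, $\av{D_i\dot s_i^2}\le\dot y^TJ\dot y=\av{D_is_i\dot s_i}$. Cauchy--Schwarz gives $\av{D_i\dot s_i^2}\le\av{D_is_i^2}\le\mu$. Hence $\sum_i\dot s_i^2/\rho_i^2\le2n$, which proves (i). Part (ii) follows from
\[
\rho_j\dot\rho_j=s_j\dot s_j+4\mu^2,\qquad \dot w_j=w_j(1-w_j)(s_j-\dot s_j)/\rho_j .
\]
For (iii), \eqref{eq:tangent} and \eqref{eq:facts} give $|\dot s_j|\le\av{X_iD_i|s_i|}\le\mu\av{X_i/\rho_i}$, and $\rho_j\ge2\mu$.
\end{proof}

\section{Path-Following Algorithm}\label{sec:algo}

We need a method whose iteration count is proportional to $\mL$. A plain Newton corrector can overshoot in a few coordinates even when the next central point is close in every coordinate. To prevent this, we continue $\omega_\mu$ linearly outside a trust interval. This is the dual form of the quadratic extension of the barrier used in \cite{KLS}. As in \cite{Gondzio}, all correctors of an iteration share one factorization.

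\subsection{Recenter with One Factorization}

At a state $(\hat y,\mu)$, with the corresponding values $\hat s_i,\hat\rho_i,\hat D_i$, define
\[
M=\diag(I,0)+\av{\hat D_ia_ia_i^T},\qquad \|\Delta\|^2=\frac{2n}\mu\,\Delta^TM\Delta .
\]
By \eqref{eq:facts} and Cauchy--Schwarz, for all $\Delta\in\R^m$ and $\xi\in\R^n$,
\begin{equation}\label{eq:norm}
|a_i\cdot\Delta|\le\hat\rho_i\|\Delta\|,\qquad \big\|M^{-1}\av{\xi_ia_i}\big\|^2\le\frac{2n}\mu\av{\xi_i^2/\hat D_i}.
\end{equation}
The state is \emph{centered} if $\|\hat y-y(\mu)\|\le1/(100\kappa)$.

Let $\mu'\in[e^{-1/20}\mu,\mu]$ and $I_i=\{s:|s-\hat s_i|\le\hat\rho_i/10\}$. With $\bar s$ the point of $I_i$ nearest to $s$, put
\[
\tilde\omega_i(s)=\omega_{\mu'}(\bar s)-\hat D_i(s-\bar s),\qquad \tilde B(y)=\av{\tilde\omega_i(s_i)a_i}-(\nabla\psi(u),0).
\]
A \emph{corrector step} is
\begin{equation}\label{eq:corr}
y\gets y+\frac1{2\kappa}M^{-1}\big(\tilde B(y)-\beta\big).
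\end{equation}

\begin{claim}\label{cl:corr}
The map \eqref{eq:corr} is a contraction in $\|\cdot\|$ with factor $1-1/(4\kappa)$. Its fixed point $\tilde y$ satisfies
\begin{equation}\label{eq:dist}
\|\hat y-\tilde y\|\le2\big\|M^{-1}(B_{\mu'}(\hat y)-\beta)\big\|.
\end{equation}
If one of $\tilde y$ and $y(\mu')$ has $s_i\in I_i$ for all $i$, the two points coincide. If the state is centered, then $\|M^{-1}(B_\mu(\hat y)-\beta)\|\le1/50$ and $\|\hat y-\tilde y\|\le3\sqrt n$.
\end{claim}

\begin{proof}
Replacing $(\hat s_i,\mu)$ by $(s,\mu')$ with $s\in I_i$ multiplies both $\rho$ and $\rho+2\mu$ by factors in $[0.85,1.1]$. So it multiplies $D$ by a factor in $[\frac12,\frac32]$, and $-\tilde\omega_i$ has slope in $[\frac12\hat D_i,\frac32\hat D_i]$ on the whole line. Therefore, for any $y,y'$,
\begin{equation}\label{eq:secant}
\tilde B(y')-\tilde B(y)=-\bar J(y'-y)\quad\text{with $\bar J$ symmetric and}\quad \tfrac12M\preceq\bar J\preceq\tfrac32\kappa M .
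\end{equation}
This gives the contraction. It also gives \eqref{eq:dist}, since $\tilde B(\hat y)=B_{\mu'}(\hat y)$. The maps $\tilde B$ and $B_{\mu'}$ are injective and agree where all $s_i\in I_i$, which proves the third statement.

If the state is centered, then $y(\mu)$ has $s_i\in I_i$ by \eqref{eq:norm}. The bound $1/50$ now follows from \eqref{eq:secant} with $\mu'=\mu$. By \eqref{eq:facts}, $B_{\mu'}(\hat y)-B_\mu(\hat y)=\av{\xi_ia_i}$ with $|\xi_i|\le\frac3{40}\hat D_i|\hat s_i|$. So \eqref{eq:norm} gives $\|M^{-1}\av{\xi_ia_i}\|\le\sqrt n$, and \eqref{eq:dist} gives the last bound.
\end{proof}

A \emph{trial} of $\mu'$ performs $\lceil4\kappa\log(600\kappa\sqrt n)\rceil$ corrector steps from $\hat y$. If the state is centered, the result $y'$ satisfies $\|y'-\tilde y\|\le1/(200\kappa)$. The trial is \emph{accepted} if $|s_i'-\hat s_i|\le0.09\hat\rho_i$ for all $i$.

\begin{claim}\label{cl:trial}
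Let $(\hat y,\mu)$ be centered. If the trial of $\mu'$ is accepted, then $(y',\mu')$ is centered. If $\mL(\mu',\mu)\le1/20$, the trial is accepted.
\end{claim}

\begin{proof}
After acceptance, \eqref{eq:norm} gives $|\tilde s_i-\hat s_i|\le0.095\hat\rho_i$, so $\tilde y=y(\mu')$. The squared norm of the new state is at most $\frac32e^{1/20}<4$ times the old one. Hence the new state is centered.

Now suppose $\mL(\mu',\mu)\le1/20$. Claim \ref{cl:speed}(ii) gives
\[
|s_i(\mu')-s_i(\mu)|\le(e^{1/20}-1)\rho_i(\mu)\le0.052\hat\rho_i .
\]
Also $|s_i(\mu)-\hat s_i|\le0.01\hat\rho_i$. So $\tilde y=y(\mu')$, and $|s_i'-\hat s_i|\le0.067\hat\rho_i$.
\end{proof}

\subsection{A Framework for Path Following}

Algorithm \ref{alg} chooses each step by bisection.

\begin{algorithm}[ht]
\caption{Path following for \eqref{eq:P}, with $\bar l=\lceil6\sqrt n\rceil$}\label{alg}
\begin{algorithmic}[1]
\State start from a centered state $(\hat y,\mu)$ with $\mu=\mu_0$
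\While{$\mu>\epsilon$}
\State factor $M$, and put $\mu^{(l)}=\mu\exp(-l/(20\bar l))$ for $0\le l\le\bar l$
\If{the trial of $\mu^{(\bar l)}$ is accepted}
\State $l\gets\bar l$
\Else
\State bisect for $l$ with $\mu^{(l)}$ accepted and $\mu^{(l+1)}$ rejected, counting $l=0$ as accepted
\EndIf
\State replace the state by the result of the trial of $\mu^{(l)}$
\EndWhile
\State $\Delta\gets M^{-1}(B_\mu(\hat y)-\beta)$, computed at the final state
\State \Return $w_i^+=\omega_\mu(\hat s_i)-\hat D_i\,a_i\cdot\Delta$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algo}
Algorithm \ref{alg} stops after at most $1+40\,\mL(\epsilon,\mu_0)$ iterations. Each iteration uses one factorization and $\mO(\kappa\log^2(\kappa n))$ corrector steps. The output is feasible for \eqref{eq:P}, and its value is within $3\epsilon$ of the minimum.
\end{theorem}

\begin{proof}
All states are centered by Claim \ref{cl:trial}. An iteration with $l=\bar l$ covers length at least $1/20$, because $v\ge1$. Otherwise $\mu^{(l+1)}$ was rejected, so $\mL(\mu^{(l+1)},\mu)>1/20$. Claim \ref{cl:speed}(i) gives $\mL(\mu^{(l+1)},\mu^{(l)})\le1/40$, so the iteration covers length at least $1/40$. All iterations but the last stay inside $[\epsilon,\mu_0]$, which gives the count. Bisection uses $\mO(\log n)$ trials. The statement on the output is proved in Appendix \ref{app:primal}.
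\end{proof}

\section{Iteration Analysis - Expected Length of the Path}\label{sec:analysis}

In this section $\beta$ is random with density $\pi$, and we bound $\E\,v(\mu)$ for a fixed $\mu$. In view of Claim \ref{cl:speed}(iii), we look for inequalities of the form
\[
\E\big[X_i\,\varphi(s_i)\big]\le C\int_\R\varphi\qquad\text{for all measurable }\varphi\ge0.
\]
The factor $X_i$ is essential here. The variable $s_i$ alone need not have a density bounded uniformly in $\mu$, because many equal columns can hold it near zero. We will use
\begin{equation}\label{eq:phiR}
\varphi_R(s)=\frac{\mathbf 1_{|s|\le R}}{\sqrt{s^2+4\mu^2}},\qquad \int_\R\varphi_R\le2\log(1+R/\mu).
\end{equation}

\subsection{Connection Between the Length and Determinants}

For $S\subset\{1,\dots,n\}$, let $A_S$ have columns $a_l$, $l\in S$, and put $d_S=\prod_{l\in S}(D_l/n)$. Let $Q=\nabla^2\psi(u)$. Let $\Sigma$ be the $m\times m_1$ matrix obtained by appending $m_2$ zero rows to $Q^{1/2}$, and define
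\[
\Lambda(S)=\sum_{|U|=m-|S|}\det(\Sigma_U,A_S)^2,
\]
where $U$ runs over sets of columns of $\Sigma$. Both $d_S$ and $\Lambda(S)$ are functions of $y$. The next claim uses the classical determinantal expansion of a weighted least-squares solution (see \cite{BT}).

\begin{claim}\label{cl:expand}
For every $i$ and every $\varphi\ge0$,
\begin{equation}\label{eq:expand}
\E\big[X_i\varphi(s_i)\big]\le\sum_{S\not\ni i}\int_{\R^m}\pi(B_\mu(y))\,d_S\,\varphi(s_i)\max_{j\notin S}\sqrt{\Lambda(S\cup i)\,\Lambda(S\cup j)}\;dy .
\end{equation}
\end{claim}

\begin{proof}
The point $y(\mu)=B_\mu^{-1}(\beta)$ has density $\pi(B_\mu(y))\det J$, and
\[
X_i\det J=\max_j|a_j^T\adj(J)a_i|.
\]
We have $J=\Sigma\Sigma^T+\sum_l(D_l/n)a_la_l^T$ and $a^T\adj(J)a=\det(J+aa^T)-\det J$. The Cauchy--Binet formula and polarization give
\[
a_j^T\adj(J)a_i=\sum_Sd_S\sum_{|U|=m-1-|S|}\det(\Sigma_U,A_S,a_i)\det(\Sigma_U,A_S,a_j).
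\]
Terms with $i\in S$ or $j\in S$ vanish. Apply Cauchy--Schwarz to the inner sum.
\end{proof}

\subsection{Linear Programs with Bounded Variables}

The linear case shows the idea most simply. Here $a_i=q_i$. The \emph{coherence} of the constraint matrix is
\[
\chi=\max_{y\ne0}\frac{\max_j|a_j\cdot y|}{\av{|a_i\cdot y|}} .
\]
It is at most $n$ times the largest leverage score, because $\|\xi\|_2^2\le\|\xi\|_\infty\|\xi\|_1$. It stays bounded as $n\to\infty$ if the rows sample $m$ linearly independent continuous functions on a uniform mesh. For $0<\delta<\frac12$, let $Z_\delta=\{\av{w_ia_i}:w\in[\delta,1-\delta]^n\}$.

\begin{theorem}\label{thm:lp}
In the linear case let $|c_i|\le1$, and let $r$ have a density that is bounded by $K/\vol(Z)$ and supported in $Z_\delta$. Then, for $0<\epsilon<1$,
\[
\E\,\mL(\epsilon,1)\le2K\chi m\,\log\frac1\epsilon\,\log\frac{5\chi}{\delta\epsilon}.
\]
The uniform distribution on $Z_\delta$ with $\delta=1/(4m)$ satisfies the assumption with $K=2$.
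\end{theorem}

\begin{proof}
Here $\Lambda(T)=\det(A_T)^2$ if $|T|=m$, and $\Lambda(T)=0$ otherwise. Consider a nonzero term of \eqref{eq:expand}, so that $T=S\cup i$ is a basis. Substitute $|\det A_T|\,dy=ds_T$, where $s_T=(s_l)_{l\in T}$. Since $\int D=1$, the term is at most
\[
\frac K{\vol(Z)}\,n^{1-m}\max_j|\det(A_S,a_j)|\int\varphi\ \le\ \frac{K\chi}{\vol(Z)}\,n^{-m}\sum_j|\det(A_S,a_j)|\int\varphi .
\]
When we sum over $S$ and $j$, each basis appears at most $m$ times. The volume of a zonotope is $\vol(Z)=n^{-m}\sum_{|T|=m}|\det A_T|$ \cite{Shephard}. Therefore
\begin{equation}\label{eq:lpkey}
\E[X_i\varphi(s_i)]\le K\chi m\int\varphi .
\end{equation}

It remains to bound $s$. Write $r=\av{w_i^\circ a_i}$ with $w^\circ\in[\delta,1-\delta]^n$. By \eqref{eq:facts}, $(w_i^\circ-w_i)s_i\ge\delta|s_i|-\mu$. Since $w^\circ$ and $w$ are both feasible,
\[
\delta\av{|s_i|}-\mu\le\av{(w_i^\circ-w_i)s_i}=\av{(w_i^\circ-w_i)c_i}\le1 .
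\]
Hence $\max_i|s_i|\le1+\chi(1+\av{|s_i|})\le R:=2\chi(1+\mu)/\delta$. For $\mu\le1$, Claim \ref{cl:speed}(iii), \eqref{eq:phiR} and \eqref{eq:lpkey} give
\[
\E\,v(\mu)\le1+K\chi m\log\frac{5\chi}{\delta\mu}.
\]
Integrate in $\log\mu$, using $K,\chi\ge1$. For the last statement, $Z_\delta$ is a translate of $(1-2\delta)Z$, and $(1-\frac1{2m})^m\ge\frac12$.
\end{proof}

\subsection{One Budget Constraint and Any Rank}

We turn to the budget case, where $a_i=(p_i,1)$ and $|p_i|\le1$. We assume
\begin{itemize}
\item[(R)] $b\sim N(\bar b,\sigma^2I)$, and $r$ is independent of $b$, with a density that is bounded by $K$ and supported in $[\delta,1-\delta]$, where $0<\delta<\frac12$.
\end{itemize}
Write $\vol(A_S)=\det(A_S^TA_S)^{1/2}$, with $\vol(A_\emptyset)=1$, and define
\[
\nu=\frac1{\sqrt{2\pi}\,\sigma},\qquad \mW=(1+\nu)\sum_S\Big(\frac\nu n\Big)^{|S|}\vol(A_S).
\]
The sum is the Wills functional of a zonotope, and the first bound below is a special case of McMullen's inequality \cite{McMullen}.

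\begin{claim}\label{cl:wills}
We have $\mW\le e^{1/\sigma}$. For every orthonormal basis $z_1,\dots,z_m$ we also have
\[
\mW\le(1+\nu)\prod_{l=1}^m\big(1+\nu\av{|a_i\cdot z_l|}\big).
\]
\end{claim}

\begin{proof}
Hadamard's inequality gives $\vol(A_S)\le2^{|S|/2}$. So $\mW\le e^{(1+\sqrt2)\nu}\le e^{1/\sigma}$.

For the second bound, work in the given basis. The number $\vol(A_S)$ is the Euclidean norm of the vector of maximal minors of $A_S$, so it is at most the sum of their absolute values. Fix the row set $L$ and expand each minor over permutations. The sum over $S$ is then at most $\prod_{l\in L}\sum_i|a_i\cdot z_l|$. Now multiply by $(\nu/n)^{|L|}$ and sum over $L$.
\end{proof}

\begin{claim}\label{cl:key}
Under (R), for every $i$ and every $\varphi\ge0$,
\[
\E[X_i\varphi(s_i)]\le2\sqrt\kappa\,K\,\mW\int\varphi .
\]
\end{claim}

\begin{proof}
We bound each term of \eqref{eq:expand}, in three steps.

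\emph{Step 1: the coefficients.} For $T\ne\emptyset$ choose a pivot $t\in T$, and let $P_T$ have columns $p_l-p_t$, $l\in T\setminus t$. Let $E_T$ be their span and $V(T)=\det(P_T^TP_T)^{1/2}$. Neither depends on the pivot. In $\det(\Sigma_U,A_T)$, subtract $a_t$ from the other columns of $A_T$ and expand along the last row. Cauchy--Binet and then Jacobi's identity for complementary minors give
\begin{equation}\label{eq:Lambda}
\Lambda(T)=\det Q\cdot\det(P_T^TQ^{-1}P_T)=V(T)^2\det\big(Q|_{E_T^\perp}\big).
\end{equation}
Here $Q|_{E_T^\perp}$ is the restriction of $Q$ as a quadratic form, and empty determinants equal $1$.

Now fix $S\not\ni i$, and put $T=S\cup i$ and $E=E_T$. We may assume $V(T)>0$, since otherwise the term vanishes. Then $\dim E=|S|$.

Suppose first that $S\neq\emptyset$, and choose the pivot in $S$. By \eqref{eq:Lambda}, $\Lambda(S\cup j)/\Lambda(S)$ is the squared distance from $p_j$ to the affine hull of $\{p_l\}_{l\in S}$, in the metric $Q^{-1}$. The corresponding Euclidean distance is at most $2$, and for $j=i$ it equals $V(T)/V(S)$. Since $\kappa^{-1}I\preceq Q^{-1}\preceq I$,
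\[
\frac{\Lambda(S\cup j)}{\Lambda(T)}\le\frac{4\kappa V(S)^2}{V(T)^2}.
\]
Moreover $V(S)\le\vol(A_S)$, because $a_t$ has distance at least $1$ from the span of the differences $a_l-a_t$. With \eqref{eq:Lambda} we obtain
\begin{equation}\label{eq:coef}
\max_{j\notin S}\sqrt{\Lambda(T)\Lambda(S\cup j)}\le2\sqrt\kappa\,\vol(A_S)\,V(T)\det\big(Q|_{E^\perp}\big).
\end{equation}
This also holds for $S=\emptyset$, where the left side is $\det Q$.

\emph{Step 2: integration with $s_T$ fixed.} Let $\Pi$ be the orthogonal projection onto $E^\perp$. The affine change of variables $y\mapsto(s_T,x)$, with $x=\Pi u$, satisfies
\[
V(T)\,dy=ds_T\,dx.
\]
Indeed, the differences $s_l-s_i$, $l\in S$, determine the component of $u$ in $E$ with Jacobian $V(T)$, and then $s_i$ determines $\tau$.

For fixed $s_T$ we have $y=y_0+Lx$, where $Lx=(x,-p_i\cdot x)$ for $x\in E^\perp$. Write $B_\mu(y)=(b(y),r(y))$, and note that $0<r(y)<1$. Define
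\[
\Theta(x)=L^TB_\mu(y_0+Lx)=\Pi\big(b(y)-r(y)p_i\big).
\]
Its derivative is $-L^TJL$, and $L^TJL\succeq Q|_{E^\perp}\succ0$. So $\Theta$ is injective, and its Jacobian is at least $\det(Q|_{E^\perp})$ in absolute value.

Let $\gamma$ be the density of $N(0,\sigma^2I)$ on $E^\perp$. The density of $b$ is the product of a factor on $E$, which is at most $\nu^{|S|}$, and of $\gamma(\Pi(b-\bar b))$. Hence
\[
\pi(B_\mu(y))\le K\nu^{|S|}\,\bar\gamma(\Theta(x)),\qquad \bar\gamma(\xi)=\max_{0\le t\le1}\gamma(\xi+t\,\Pi p_i-\Pi\bar b).
\]
Integrating first in the direction of $\Pi p_i$ gives $\int\bar\gamma=1+\nu|\Pi p_i|\le1+\nu$. The substitution $\xi=\Theta(x)$ now yields
\begin{equation}\label{eq:fiber}
\int_{E^\perp}\pi(B_\mu(y))\det\big(Q|_{E^\perp}\big)\,dx\le K\nu^{|S|}(1+\nu).
\end{equation}
If $E^\perp=\{0\}$, the integral is an evaluation and the bound is immediate.

\emph{Step 3: integration over $s_T$.} The remaining factor $d_S\varphi(s_i)$ depends only on $s_T$, and its integral is $n^{-|S|}\int\varphi$. By \eqref{eq:coef} and \eqref{eq:fiber}, the term of $S$ in \eqref{eq:expand} is at most
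\[
2\sqrt\kappa\,K(1+\nu)\Big(\frac\nu n\Big)^{|S|}\vol(A_S)\int\varphi .
\]
Summing over $S$ completes the proof.
\end{proof}

The size of the costs enters only through the logarithm of
\[
G=1+\Big(\E\big\langle(c_i+p_i\cdot\nabla\phi(-b))^2\big\rangle\Big)^{1/2}.
\]
For $\phi=\frac12|\cdot|^2$ we have $G\le1+\sigma+\max_i|c_i-p_i\cdot\bar b|$. We can now prove the main result.

\begin{theorem}\label{thm:main}
In the budget case, assume (R). For all $n\ge2$, all $m_1$, all costs $c_i$, all vectors $|p_i|\le1$ and all $0<\epsilon<\mu_0$,
\[
\E\,\mL(\epsilon,\mu_0)\le35\sqrt\kappa\,K\,\mW\,\log\frac{\mu_0}\epsilon\,\log\frac{1+G/\epsilon}\delta,\qquad\text{where }\mW\le e^{1/\sigma}.
\]
From a centered start at $\mu_0$, the expected number of iterations of Algorithm \ref{alg} is at most one plus $40$ times this bound.
\end{theorem}

\begin{proof}
Fix $\mu$, and put $Y=(1+G/\mu)/\delta\ge2$ and $R=\mu Y^2\ge16$. We split the average in Claim \ref{cl:speed}(iii) according to whether $|s_i|\le R$. Claim \ref{cl:key} and \eqref{eq:phiR} give
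\begin{equation}\label{eq:near}
\tfrac12\E\av{X_i\varphi_R(s_i)}\le2\sqrt\kappa K\mW\log(1+Y^2)\le6\sqrt\kappa K\mW\log Y .
\end{equation}

For the other indices a crude bound suffices. Suppose $\Delta=(\Delta_u,\Delta_\tau)$ satisfies $\Delta^TJ\Delta\le1$. Then $|\Delta_u|\le1$, and $|a_l\cdot\Delta|\le\av{D_i}^{-1/2}$ for some $l$. So $|a_j\cdot\Delta|\le2+\av{D_i}^{-1/2}$ for every $j$. By \eqref{eq:facts} and Jensen's inequality,
\begin{equation}\label{eq:crude}
\max_lX_l\le\max_ja_j^TJ^{-1}a_j\le8+\frac2{\av{D_i}}\le8+\frac{4\av{\rho_i^2}}\mu .
\end{equation}

Write $s_i=g_i+\tau$ with $g_i=c_i+p_i\cdot u$. Since $|u-\nabla\phi(-b)|\le1$, we have $\E\av{g_i^2}\le G^2$. Suppose $\tau>0$. Indices with $g_i\ge-\tau/2$ have $w_i\le2\mu/\tau$, and the others form a fraction at most $2\av{|g_i|}/\tau$. Since $\av{w_i}=r\ge\delta$,
\begin{equation}\label{eq:tau}
|\tau|\le2(\mu+\av{|g_i|})/\delta .
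\end{equation}
For $\tau<0$ the same argument applies to $1-w_i$. Thus $\av{\rho_i^2}^{1/2}\le3(\mu+\av{g_i^2}^{1/2})/\delta$, and so
\[
\E\av{\rho_i^2}\le9(\mu+G)^2/\delta^2=9\mu R.
\]
By \eqref{eq:crude}, the indices with $|s_i|>R$ contribute at most $(8+36R)/(2R)\le19$ to $\E\,v(\mu)$.

Together with \eqref{eq:near} and $\kappa,K,\mW\ge1$, this gives
\[
\E\,v(\mu)\le20+6\sqrt\kappa K\mW\log Y\le35\sqrt\kappa K\mW\log Y .
\]
Integrate in $\log\mu$, and apply Claim \ref{cl:wills} and Theorem \ref{thm:algo}.
\end{proof}

The algorithm can also be started from the uniform design $w_i=r$. Appendix \ref{app:start} shows that, for $\epsilon<1$, the factor $\log(\mu_0/\epsilon)$ then becomes $\mO(\log(\kappa nG/\epsilon))$. The corollaries in the next section use this start.

\section{The Optimal Sensor Placement Problem}\label{sec:design}

In the first two subsections the accuracy is $\epsilon=n^{-\ell}$ for a fixed $\ell>0$, and we count operations on real numbers.

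\subsection{Quadratic Subproblems}

At an SQP iterate $w^0$, the quadratic model of \eqref{eq:design} is
\begin{equation}\label{eq:qp}
\begin{array}{rl}
\min_w & g^T(w-w^0)+\frac12(w-w^0)^TH(w-w^0)\\
\text{s.t.} & 0\le w_i\le1,\ \ \av{w_i}=r .
\end{array}
\end{equation}
We keep the budget as an equality. The interpolated Hessian $H$ of \cite{YA} is positive semi-definite, has rank $N=\mO(\log n)$, and is available in factored form.

Scale the objective so that $H_{ii}\le n^{-2}$. This is the natural scale for a bounded kernel, where $g_i=\mO(1/n)$. Then $H_{ij}=p_i\cdot p_j/n^2$ with $p_i\in\R^N$ and $|p_i|\le1$. So \eqref{eq:qp} is the budget case with $\phi=\frac12|\cdot|^2$, $c=ng$ and $b=\av{w_i^0p_i}$. Adding $N(0,\sigma^2I)$ to $b$ is the same as adding $N(0,\sigma^2H)$ to $g$. This perturbation lies in the range of $H$, so it is a smooth function of the location.

\begin{corollary}\label{cor:qp}
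Fix $\sigma$, $K$ and $\delta$. Let $w^0$ and $H$ be as above, and let $g$ be polynomially bounded in $n$. Add $N(0,\sigma^2H)$ to $g$, and draw $r$ as in (R). Then Algorithm \ref{alg} solves the perturbed program \eqref{eq:qp} to accuracy $3n^{-\ell}$ in $\mO(n\log^5n)$ expected operations.
\end{corollary}

\begin{proof}
There are $\mO(\log^2n)$ iterations in expectation. Each takes $\mO(nN^2)$ operations to form and factor $M$, and $\mO(nN)$ for each of its $\mO(\log^2n)$ corrector steps.
\end{proof}

\subsection{A- and D-optimal Designs without the Outer Loop}

Algorithm \ref{alg} also applies to \eqref{eq:design} directly. Restrict the problem to the row space of $F$, of dimension $N$. This changes the objective by a constant. Rescale so that the matrices $p_i=nf_if_i^T$ have Frobenius norm at most $1$. If we allow a general prior precision $P\succ0$ on this space, the objective is
\begin{equation}\label{eq:crit}
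\tr h\big(P+\av{w_ip_i}\big).
\end{equation}
We only use that the $p_i$ are positive semi-definite. So one weight may also control a block of measurements, such as a LIDAR beam in \cite{YA}.

Suppose the spectrum of $P$ lies in $[\alpha_1,\alpha_2]\subset(0,\infty)$. Continue $h$ outside $[\alpha_1,\alpha_2+1]$ by its second-order Taylor polynomials at the endpoints. This does not change \eqref{eq:crit} on $[0,1]^n$. The function $X\mapsto\tr h(X)$ is now $C^2$ on all symmetric matrices, and the eigenvalues of its Hessian are divided differences of $h'$ \cite{LewisSendov}. Dividing by $\max h''$ gives the budget case with $c=0$, $b=-P$ and $\kappa=\max h''/\min h''$. An evaluation of $\nabla\psi$ takes one eigenvalue decomposition of size $N$. Thus a random $b$ means a random prior.

\begin{corollary}\label{cor:design}
Apply Algorithm \ref{alg} to \eqref{eq:crit} with $\epsilon=n^{-\ell}$.
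\begin{itemize}
\item[(i)] Fix $N$ and any sequence of data $(p_i)_{i\le n_t}$ with $n_t\ge2^t$, $t\ge1$. For Lebesgue almost every $P\succ0$ and $r\in(0,1)$, the number of iterations is $\mO(\log^4n_t)$ along the whole sequence.
\item[(ii)] Let $N$ be at most polylogarithmic in $n$. Let $p_i=p(x_i)$ with $x_i\in[-1,1]^d$, where $p$ is holomorphic on a fixed Bernstein polyellipse and bounded there in Frobenius norm, uniformly in $n$. Fix $\alpha>0$, $K$ and $\delta$, and assume (R) with $\bar b=-\alpha I$ and $\sigma=1/(N\log n)$. With probability $1-o(1)$, we have $\|P-\alpha I\|_F=o(1)$, the number of iterations is $\exp(\mO((\log\log n)^{d+1}))$, and the total cost is $n^{1+o(1)}$.
\end{itemize}
\end{corollary}

The holomorphy assumption in (ii) holds for analytic kernels and for their Chebyshev interpolants, because the interpolants converge uniformly on a smaller polyellipse.

\begin{proof}
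(i) Fix an integer $j\ge3$ and take $[\alpha_1,\alpha_2]=[1/j,j]$. Let $b$ be standard Gaussian and let $r$ be uniform on $[1/j,1-1/j]$. Then $\kappa$, $\mW$ and $G$ are bounded independently of $t$. The iteration counts $I_t$ therefore satisfy
\[
\E\sum_t\frac{I_t}{\log^4n_t}\le C\sum_t t^{-2}<\infty .
\]
So $\sup_tI_t/\log^4n_t$ is finite almost surely. The Gaussian density is positive everywhere, and a countable union over $j$ covers all $(P,r)$.

(ii) Truncate the Chebyshev series of $(p(x),1)$ below degree $t$ in each variable. This gives nested subspaces of dimension at most $t^d$ that pass within $Ce^{-ct}$ of every $a_i$. In an orthonormal basis adapted to them, $|a_i\cdot z_l|\le C\exp(-cl^{1/d})$. Claim \ref{cl:wills} gives, for every $\sigma$,
\[
\log\mW\le\log(1+\nu)+\sum_{l\ge1}\log\big(1+C\nu e^{-cl^{1/d}}\big)=\mO\big(\log^{d+1}(2+\nu)\big).
\]
For the stated $\sigma$ we have $\E\|P-\alpha I\|_F^2\le\log^{-2}n$. So with probability $1-o(1)$ the interval $[\alpha_1,\alpha_2]=[\alpha/2,2\alpha]$ is admissible. With this interval $\kappa=\mO(1)$ and $G=\mO(\sqrt N)$. Theorem \ref{thm:main} and Markov's inequality bound the number of iterations. Each iteration costs $n$ times a polylogarithm.
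\end{proof}

\subsection{Slow Instances}

Fix $\lambda>1$. A \emph{$\lambda$-chain} is a decreasing sequence of parameters from $1$ to $\epsilon$ in which consecutive terms $\mu>\mu'$ satisfy $w_i(\mu')\ge w_i(\mu)/\lambda$ for all $i$. By Claim \ref{cl:speed}(ii) there is an $e$-chain with at most $1+\mL(\epsilon,1)$ steps. So lower bounds for chains are also lower bounds for the length.

\begin{theorem}\label{thm:lower}
Fix $\lambda>1$ and an integer $k\ge2$. Let $\epsilon$ be small, let $n\ge1/\epsilon$ be even, and put $x_i=(2i-1)/n$. In the budget case the following hold, with constants that depend only on $\lambda$ and $k$.
\begin{itemize}
\item[(i)] If $c_i=x_i^k(x_i-1)$, $p_i=0$ and $r=\frac12$, then for every $b$, every $\lambda$-chain has $\Omega(\epsilon^{-(k-1)/(2k-1)})$ steps.
\item[(ii)] There is a quadratic program with $2n$ weights, rank one and a fixed $b$, for which the same bound holds for every $r\in[0.4,0.6]$.
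\item[(iii)] If $c_i=\max(x_i-1,0)$, $p_i=0$ and $r$ is uniform on $[\frac14,\frac34]$, then the shortest $\lambda$-chain has $\Omega(\log^2(1/\epsilon))$ steps in expectation.
\end{itemize}
\end{theorem}

\begin{proof}
For (ii), take the costs of (i) with $p_i=1$, append $n$ indices with $c_i=p_i=0$, and let $\phi(X)=X^2/2$ and $b=\frac14$. In all three cases $s_i=c_i-\theta$ for $i\le n$, with a common threshold $\theta=\theta(\mu)$. We write $\asymp$ for equality up to constant factors, and note that $1/n\le\mu$ along a chain.

\emph{The effect of one step.} Let $\mu>\mu'$ be consecutive, with thresholds $\theta$ and $\theta'$. For $\mu\le1$ all $|s_i|$ are bounded, by \eqref{eq:tau}, so $w_n(\mu)\ge\mu/C$. If $\theta'\le\frac12$, then $s_n(\mu')\ge\frac14$ and $w_n(\mu')\le4\mu'$. Hence
\begin{equation}\label{eq:step1}
\mu'\ge\mu/C\qquad\text{if }\theta'\le\tfrac12 .
\end{equation}
If $0\le\theta\le\frac12$, some $j\le n$ has $-C/n\le s_j(\mu)\le0$. Then $w_j(\mu)\ge\frac12$, so $w_j(\mu')\ge1/(2\lambda)$ and $s_j(\mu')\le2\lambda\mu'$. Hence
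\begin{equation}\label{eq:step2}
\theta-\theta'\le C\mu'\qquad\text{if }0\le\theta\le\tfrac12 .
\end{equation}

\emph{The budget equation.} Put $e(\theta)=\frac1n\sum_{i\le n}w_i-\frac12$, which increases with $\theta$. We have $e=e_+-e_-$, where
\[
e_+=\frac1n\sum_{x_i>1}w_i,\qquad e_-=\frac1n\sum_{x_i<1}(1-w_i).
\]
By \eqref{eq:facts}, $\min(w_i,1-w_i)\asymp\mu/(|s_i|+\mu)$. For small $\mu$ and $\mu\le\theta\le\frac12$, comparison with integrals gives
\[
\theta/C-C\mu\le e_+\le C\big(\theta+\mu\log(1/\mu)\big),\qquad
e_-\asymp\begin{cases}\mu\,\theta^{1/k-1}&\text{in (i) and (ii)},\\ \mu/\theta&\text{in (iii)}.\end{cases}
\]

\emph{Cases (i) and (ii).} Let $\zeta=k/(2k-1)$. At $\theta=t\mu^\zeta$, with $t$ fixed and $\mu$ small, we have $e_+\asymp t\mu^\zeta$ and $e_-\asymp t^{1/k-1}\mu^\zeta$. In (i) the budget equation is $e(\theta)=0$, so $\theta(\mu)\asymp\mu^\zeta$.

In (ii) we have $u=e/2$ and $\tau=-\theta-e/2$, and the budget equation is
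\[
\omega_\mu\big(-\theta-e(\theta)/2\big)+e(\theta)=2r-\tfrac12\in[0.3,0.7].
\]
The left side increases with $\theta$. As $\mu\to0$, its value at $\theta=t\mu^\zeta$ tends to $0$ for a small constant $t$, and to $1$ for a large constant $t$. So again $\theta(\mu)\asymp\mu^\zeta$.

Choose a large constant $C_1$. By \eqref{eq:step1}, the chain enters $[\epsilon,C_1\epsilon]$ at a parameter of at least $C_1\epsilon/C$. From there $\theta$ must fall by $\Omega(\epsilon^\zeta)$. By \eqref{eq:step2} it falls by $\mO(\epsilon)$ per step, so there are $\Omega(\epsilon^{\zeta-1})$ steps.

\emph{Case (iii).} Let $r=\frac12-\eta$ with $\epsilon^{1/4}\le\eta\le\eta_0$, where $\eta_0$ is a small constant. Let $\epsilon\le\mu\le\epsilon^{2/3}$. At $\theta=t\mu/\eta$, with $t\ge\eta_0$ fixed, we have $e_+=o(\eta)$ and $e_-\asymp\eta/t$. The budget equation is $e(\theta)=-\eta$, so $\theta(\mu)\asymp\mu/\eta$.

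By \eqref{eq:step1}, the chain enters this range at a parameter of order $\epsilon^{2/3}$. So $\theta$ must fall by a factor $\Omega(\epsilon^{-1/3})$. By \eqref{eq:step2}, each step has $\theta\le(1+C\eta)\theta'$. Hence there are $\Omega(\eta^{-1}\log(1/\epsilon))$ steps. Integrating over $\eta$ proves (iii).
\end{proof}

With $\epsilon=1/n$ and large $k$, the exponent in (i) approaches $\frac12$. Thus a polynomial cost on a uniform one-dimensional mesh does not by itself ensure a short path.

\section{Discussion}\label{sec:disc}

For box-constrained programs with bounded columns and one budget constraint, a random right-hand side makes the expected length of the ordinary central path independent of the mesh and of the rank. The smoothness exploited in \cite{YA} lowers the cost of an iteration and improves the dependence on $\sigma$. Smoothness alone is neither necessary nor sufficient for a short path. Theorem \ref{thm:main} applies equally to full-rank problems, such as box- and volume-constrained least squares with bounded columns and white noise in the data.

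The results describe typical instances. They do not give a fast method for a prescribed instance, because the perturbation changes the problem. The random budget $rn$ need not be an integer. Corollary \ref{cor:qp} concerns one subproblem whose Hessian is independent of the perturbation, which is why we treat \eqref{eq:design} without an outer loop. Our operation counts also contain more logarithms than the count stated in \cite{YA}.

Two questions remain open. We do not know whether the factor $e^{1/\sigma}$ can be replaced by a polynomial. We also do not know whether Mehrotra's algorithm, which has no trust intervals, needs only a number of iterations comparable to the length $\mL$.

\begin{thebibliography}{99}

\bibitem{ADLNV} X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L.A. V\'egh, \emph{Interior point methods are not worse than simplex}, arXiv:2206.08810.

\bibitem{AJPY} K.M. Anstreicher, J. Ji, F.A. Potra, and Y. Ye, \emph{Probabilistic analysis of an infeasible-interior-point algorithm for linear programming}, Mathematics of Operations Research 24 (1999), pp. 176--192.

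\bibitem{BT} A. Ben-Tal and M. Teboulle, \emph{A geometric property of the least squares solution of linear equations}, Linear Algebra and its Applications 139 (1990), pp. 165--170.

\bibitem{DMS} J.-P. Dedieu, G. Malajovich, and M. Shub, \emph{On the curvature of the central path of linear programming theory}, Foundations of Computational Mathematics 5 (2005), pp. 145--171.

\bibitem{DNT} A. Deza, E. Nematollahi, and T. Terlaky, \emph{How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds}, Mathematical Programming 113 (2008), pp. 1--14.

\bibitem{DST} J. Dunagan, D.A. Spielman, and S.-H. Teng, \emph{Smoothed analysis of interior-point algorithms: condition number}, arXiv:cs/0302011.

\bibitem{Gondzio} J. Gondzio, \emph{Multiple centrality corrections in a primal-dual method for linear programming}, Computational Optimization and Applications 6 (1996), pp. 137--156.

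\bibitem{KLS} T. Kathuria, Y.P. Liu, and A. Sidford, \emph{Unit capacity maxflow in almost $O(m^{4/3})$ time}, in Proceedings of FOCS, 2020.

\bibitem{LS} Y.T. Lee and A. Sidford, \emph{Path finding methods for linear programming}, in Proceedings of FOCS, 2014.

\bibitem{LewisSendov} A.S. Lewis and H.S. Sendov, \emph{Twice differentiable spectral functions}, SIAM Journal on Matrix Analysis and Applications 23 (2001), pp. 368--386.

\bibitem{McMullen} P. McMullen, \emph{Inequalities between intrinsic volumes}, Monatshefte f\"ur Mathematik 111 (1991), pp. 47--53.

\bibitem{NW} J. Nocedal and S.J. Wright, \emph{Numerical Optimization}, 2nd ed., Springer, 2006.

\bibitem{Shephard} G.C. Shephard, \emph{Combinatorial properties of associated zonotopes}, Canadian Journal of Mathematics 26 (1974), pp. 302--321.

\bibitem{SSZ} G. Sonnevend, J. Stoer, and G. Zhao, \emph{On the complexity of following the central path of linear programs by linear extrapolation II}, Mathematical Programming 52 (1991), pp. 527--553.

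\bibitem{Todd} M.J. Todd, \emph{Interior-point algorithms for semi-infinite programming}, Mathematical Programming 65 (1994), pp. 217--245.

\bibitem{ToddYe} M.J. Todd and Y. Ye, \emph{A lower bound on the number of iterations of long-step primal-dual linear programming algorithms}, Annals of Operations Research 62 (1996), pp. 233--252.

\bibitem{TT} L. Tun\c cel and M.J. Todd, \emph{Asymptotic behavior of interior-point methods: a view from semi-infinite programming}, Mathematics of Operations Research 21 (1996), pp. 354--381.

\bibitem{UU} M. Ulbrich and S. Ulbrich, \emph{Primal-dual interior-point methods for PDE-constrained optimization}, Mathematical Programming 117 (2009), pp. 435--485.

\bibitem{Weiser} M. Weiser, \emph{Interior point methods in function space}, SIAM Journal on Control and Optimization 44 (2005), pp. 1766--1786.

\bibitem{Wright} S.J. Wright, \emph{Primal-Dual Interior-Point Methods}, SIAM, 1997.

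\bibitem{YA} J. Yu and M. Anitescu, \emph{Solving optimal experimental design with sequential quadratic programming and Chebyshev interpolation}, arXiv:1912.06622.

\bibitem{YAsur} J. Yu and M. Anitescu, \emph{Multidimensional sum-up rounding for integer programming in optimal experimental design}, Mathematical Programming 185 (2021), pp. 37--76.

\end{thebibliography}

\appendix

\section{Recovery of a Feasible Design}\label{app:primal}

We complete the proof of Theorem \ref{thm:algo}. At the final state write $\hat y=(\hat u,\hat\tau)$, $\Delta=(\Delta_u,\Delta_\tau)$ and $\hat w_i=\omega_\mu(\hat s_i)$. Claim \ref{cl:corr} gives $\|\Delta\|\le1/50$. By \eqref{eq:facts} and \eqref{eq:norm},
\[
|w_i^+-\hat w_i|\le\hat w_i(1-\hat w_i)/50,
\]
so $w^+\in(0,1)^n$. The definition of $\Delta$ gives
\[
\av{w_i^+a_i}=\beta+\big(\nabla\psi(\hat u)+\Delta_u,\,0\big),
\]
so $w^+$ is feasible.

For every feasible $w$, Fenchel's inequality gives
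\[
\Phi(w)\ge\av{\hat s_iw_i}-\hat y\cdot\beta-\psi(\hat u).
\]
For $w=w^+$ the two sides differ by at most $\frac12|\Delta_u|^2\le\mu$, because $\nabla^2\phi\preceq I$. By the last inequality in \eqref{eq:facts}, $\hat s_i(w_i^+-w_i)\le2\mu$ for all $w_i\in[0,1]$. Hence $\Phi(w^+)\le\Phi(w)+3\mu\le\Phi(w)+3\epsilon$.

\section{Starting from the Uniform Design}\label{app:start}

In the budget case, put
\[
\hat u=\nabla\phi(r\av{p_i}-b),\qquad g_i=c_i+p_i\cdot\hat u,\qquad \mu_0=200\kappa\sqrt n\,(1+\|g\|_\infty),\qquad \hat\tau=\frac{\mu_0}r-\frac{\mu_0}{1-r}.
\]
Then $\omega_{\mu_0}(\hat\tau)=r$ and $\hat s_i=\hat\tau+g_i$. So $B_{\mu_0}(\hat y)-\beta=\av{\xi_ia_i}$, where $\xi_i=\omega_{\mu_0}(\hat s_i)-\omega_{\mu_0}(\hat\tau)$. Since $\hat\tau\in I_i$, we have $|\xi_i|\le\frac32\hat D_i|g_i|$. Also $\hat D_i\le1/(8\mu_0)$. By \eqref{eq:norm} and \eqref{eq:dist} with $\mu'=\mu_0$,
\[
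\|\hat y-\tilde y\|\le2\sqrt n\,\|g\|_\infty/\mu_0\le1/(100\kappa).
\]
Hence $\tilde y=y(\mu_0)$ by Claim \ref{cl:corr}, and $(\hat y,\mu_0)$ is centered.

Under (R) the parameter $\mu_0$ is random. Since $\E\|g\|_\infty\le\sqrt n\,G$, we have $\E\mu_0\le400\kappa nG$. Put $\mu_1=400\kappa n^{3/2}G$. By Claim \ref{cl:speed}(i), the part of the path between $\mu_1$ and $\mu_0$, if $\mu_0>\mu_1$, contributes at most $3\sqrt n\,\E\mu_0/\mu_1\le3$ to the expected length. Theorem \ref{thm:main} applies to $[\epsilon,\mu_1]$. For $\epsilon<1$, the expected number of iterations from this start is therefore
\[
\mO\Big(\sqrt\kappa\,K\,\mW\,\log\frac{\kappa nG}\epsilon\,\log\frac{G}{\delta\epsilon}\Big).
\]

\end{document}
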